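# Learning the Value of Budget-Constrained Dynamic Colonel Blotto Games against a Strategic Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a dynamic Colonel Blotto game in which both players are strategic and each has one budget of divisible troops for all $T$ rounds. The learner knows neither the opponent's budget nor the weights of the $n$ battlefields. In each round it sees only its total reward, or a single random bit with that mean. The opponent knows everything and adapts to the past. We give an algorithm, using $O(n)$ operations per round, whose expected reward falls short of the value of the fully informed game by $O(n^2\beta^{-1}\ln^2T)$, where $\beta$ is a lower bound on the weights. The bound is uniform in both budgets, and it improves to $O(\ln T)$ when the weights are known. We also prove that both rates are optimal in $T$. Ignorance of the opponent's budget costs $\Omega(\ln T)$. With one-bit feedback, ignorance of the weights costs $\Omega(\ln^2T)$, and the factor $1/\beta$ is necessary up to logarithms of $1/\beta$.

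**Keywords:** Colonel Blotto game · General Lotto game · dynamic games · bandits with knapsacks · online learning · Nash regret

## 1 Introduction

The Colonel Blotto game (CBG) describes two players who divide limited troops among weighted battlefields. Each battlefield goes to the player who sends more troops to it. The equilibrium strategies are randomized, and they depend on the weights and on both budgets [GW50, Rob06].

In a long conflict this information is rarely available. A network operator who spreads a yearly security budget over days and servers does not know the attacker's resources. It may see only the total damage of each day. The attacker, meanwhile, can study the operator and save resources for a good moment.

Leon and Etesami [LE21] introduced a learning model for such situations. Their learner has one budget for the whole horizon and observes only the total reward of each round. Their adversary samples from a fixed distribution. They obtained regret of order $T^{2/3}$ at a fixed per-round budget, and proposed replacing the adversary by a strategic player as a further problem.

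In this paper, we take up that problem. Against a strategic opponent, the most that a player can guarantee is the value of the game. We ask how much of this value is lost by a player who knows only its own budget. The answer is polylogarithmic in $T$, even though the randomness of equilibrium play moves both players' spending by order $\sqrt T$.

### 1.1 Related Work

The one-shot CBG was solved in important cases in [GW50, Rob06]. Its relaxation with budgets in expectation is the General Lotto game [Har08, KR21]. One-shot games with an unknown budget or unknown weights are studied in [PCAM21, PCAM19]. Sequential games with known parameters and smooth winning probabilities are studied in [KKS19].

The closest dynamic model is that of Avni, Jecker and Žikelić [AJZ21]. They determine the long-run value of all-pay bidding games with one auction per round and known budgets. In [AJZ23] they allow an unknown budget but restrict the players to pure strategies. There, ignorance can cost a constant amount per round.

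Work on learning in the CBG has focused on regret against the best fixed strategy [VLS19, LE21, KPF+25, MFJ+25]. For example, [MFJ+25] efficiently achieves $\tilde O(\sqrt{n^3mT})$ with $m$ troops per round. Bandits with knapsacks add a total budget for the learner [BKS13, ISSS19], and [FST26] studies learning against an optimizer in budgeted games. The general regret bounds in these works are of order $\sqrt T$ or larger.

Regret against the value of a game is called Nash regret [OLO21]. Polylogarithmic bounds are known for $2\times2$ games with observed opponent actions [MJR25], and more recently for larger matrix games [Zha26]. Ito et al. [ILM+26] obtain logarithmic regret against the pure maximin value when the opponent's actions are hidden. They also show that some $2\times2$ games then force regret $\Omega(\sqrt T)$. These results concern finite games without budgets. Our game has a continuum of actions, discontinuous payoffs, and hard budgets that couple all rounds.

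We borrow several general ideas:

- step sizes of order $1/t$ under curvature [HAK07];
- estimation from one random perturbation [FKM05];
- absorbing errors into negative terms of the regret [ZS21];
- martingale control of a budget [JK12];
- adversaries that track the learner's posterior [AM95];
- the van Trees inequality as a tool for regret lower bounds [KZ14].

### 1.2 Contributions and Organization

The table summarizes our bounds. In the upper bounds the opponent's budget is unknown and arbitrary.

| Weights | Feedback | Upper bound | Lower bound |
|---|---|---|---|
| known | total reward or one bit | $O(\ln T)$ | $\Omega(\ln T)$ |
| unknown, at least $\beta$ | one bit | $O(n^2\beta^{-1}\ln^2T)$ | $\Omega\big(\ln^2T/(\beta\ln^2(1/\beta))\big)$ for $n=2$ |
| unknown, at least $\beta$ | total reward | $O(n^2\beta^{-1}\ln^2T)$ | $\Omega(\ln T)$ |

To our knowledge, these are the first polylogarithmic regret bounds for the budget-constrained CBG. As a consequence, two uninformed players who use our algorithm form an $O(\ln^2T)$-equilibrium of the entire $T$-round game.

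Our benchmark differs from that of [LE21]. We secure the value against every opponent, and do not promise to exploit a poor one.

Section 2 defines the model, and Section 3 gives two preliminary facts. Section 4 presents the algorithm and the theorems. Section 5 concludes. The main proofs are in the appendices.

**Notation.** For a nonnegative vector $u$, we write $|u|=\sum_iu_i$. The positive part of a number or vector $y$ is $y_+$. The Euclidean norm is $\|\cdot\|$. We assume $T\ge3$ and do not optimize constants.

## 2 Problem Formulation

There are $n$ battlefields with weights $b_i>0$ that sum to one. In round $t=1,\dots,T$, the learner and the adversary simultaneously choose $u_t,v_t\in\mathbb R_+^n$. On every realization they must satisfy

$$\sum_t|u_t|\le B,\qquad \sum_t|v_t|\le A,$$

where $A,B>0$. There is no cap on spending in a single round. The learner receives

$$r_t=\sum_{i=1}^n b_i\Big(\mathbf 1\{u_{t,i}>v_{t,i}\}+\tfrac12\mathbf 1\{u_{t,i}=v_{t,i}\}\Big),$$

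and the adversary receives $1-r_t$.

The learner knows $B,T,n$. After round $t$ it observes only a loss signal $\ell_t\in[0,1]$. Given the past, both allocations and the learner's random draws, this signal has mean $1-r_t$. Two cases are of particular interest:

- *Exact feedback*, as in [LE21]: $\ell_t=1-r_t$.
- *One-bit feedback*: $\ell_t$ is Bernoulli with mean $1-r_t$.

The adversary knows all parameters and the learner's algorithm. It sees all past allocations, signals and random draws.

Define

$$L(x,y)=\max_{0<p\le1}\Big(p-\frac{p^2y}{2x}\Big)=\begin{cases}x/(2y),&x\le y,\\ 1-y/(2x),&x\ge y.\end{cases}\tag{1}$$

Our benchmark and regret are

$$\mathrm{OPT}=T\,L(B,A),\qquad R(T)=\mathrm{OPT}-\mathbb E\sum_{t=1}^Tr_t.$$

We call the game *informed* if both players know all parameters and see all past allocations. Corollary 1 shows that the upper and lower values of the informed game are within $O(\ln T)$ of OPT.

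## 3 Preliminaries

### 3.1 The General Lotto Game

The function $L$ is the value of the General Lotto game [Har08, KR21]. It is concave in $x$ and satisfies $L(x,y)+L(y,x)=1$. The following standard fact explains formula (1).

**Lemma 1.** *Suppose that with probability $p$ a player sends to each battlefield $i$ an amount uniform on $[0,2xb_i/p]$, and otherwise sends nothing. It spends $x$ in expectation. Against any allocation $v$, its expected reward is at least $p-p^2|v|/(2x)$.*

*Proof.* It wins battlefield $i$ with probability at least $p\,(1-pv_i/(2xb_i))$. Multiply by $b_i$ and sum. ∎

Apply Lemma 1 to both players. It shows that OPT is the linear programming benchmark of [LE21], with real allocations and no cap, against the worst distribution whose mean spending is at most $A/T$.

### 3.2 Budgets Priced by a Martingale

A player with a hard budget cannot profit from timing its spending against a martingale.

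**Lemma 2.** *Let $(y_t)_{t\le T}$ be a positive martingale with $y_1$ deterministic. Let $w_t\ge0$ be adapted to the same filtration, with $\sum_tw_t\le A$. Then $\mathbb E\sum_tw_ty_t\le Ay_1$.*

*Proof.* We have $\mathbb E\sum_tw_ty_t=\mathbb E[y_T\sum_tw_t]\le Ay_1$. ∎

## 4 Main Results

We first show how to attribute an aggregate loss to individual battlefields. We then present the algorithm and its regret bound, followed by the lower bounds.

### 4.1 Attributing Losses to Battlefields

Lemma 1 prescribes uniform marginals but leaves their coupling free. We use this freedom for estimation. Let $d_i\in(0,1]$ describe how far the allocation to battlefield $i$ lies below the top of its range. Draw $(\xi,\sigma,d)$ as follows.

- With probability $1/3$, draw $\xi$ uniformly from $(1/2,1]$. Set $\sigma=0$ and $d_i=\xi$ for all $i$.
- With probability $2/3$, draw $\xi$ uniformly from $(0,1]$ and independent uniform signs $\sigma_i$. Set $d_i=\xi$ if $\sigma_i=1$, and $d_i=\xi/2$ otherwise.

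Thus all allocations approach their tops together. At such points losses are rare, unless the adversary spends heavily.

For $k\ge0$ and $\xi\in(2^{-k-1},2^{-k}]$, put $H(\xi)=3(2^{k+1}-1)$. Given a threshold $\eta\in(0,1)$, a probability vector $q$ and a signal $\ell$, define

$$\hat\ell=\ell\,H(\xi)\,\mathbf 1\{\xi>\eta\}\,\sigma,\qquad g=\hat\ell-\Big(\sum_j\hat\ell_j\Big)q.\tag{2}$$

**Lemma 3.** *Each $d_i$ is uniform on $(0,1]$. Suppose $\ell\in[0,1]$ and $\mathbb E[\ell\mid\xi,\sigma]=\sum_if_i(d_i)$, where each $f_i$ is nonnegative and nondecreasing. Put*

$$\lambda_i=\int_0^1f_i,\qquad d^*=\inf\Big\{s:\sum_if_i(s)>0\Big\},\qquad \Gamma=\frac1{\max(d^*,\eta)},$$

*with $\Gamma=0$ if all $f_i$ vanish. Then:*

*(a) $0\le\mathbb E\hat\ell_i\le\lambda_i$, and $\mathbb E\hat\ell_i=\lambda_i$ if $\eta\Gamma<1$;*

*(b) $\mathbb E\|g\|^2\le48n\Gamma$.*

The proof is in Appendix B.

### 4.2 Algorithm for the Dynamic Colonel Blotto Game

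The algorithm tracks the three parameters of Lemma 1: the probability $p$ of fighting, the shares $q$ that replace the unknown weights, and the spending pace $x$. It also maintains a weighted sum $W$ of past losses, and a number $N$ such that $Nx$ is the remaining budget. Primes denote values for the next round.

---

**Algorithm 1: LottoTrack**

**Input:** $B,T,n$ and a parameter $\beta\in(0,1]$.

**Initialization:** $K=10^6n^2\beta^{-1}\ln T$, $p=1$, $q_i=1/n$, $W=K/10$, $x=B/T$, $N=T$.

For $t=1,\dots,T$:

1. If $pN<K$, stop and allocate nothing from now on.
2. Set $\eta=1/(p^2W)$, $\gamma=102n\eta/\beta$ and $\kappa=1+2n\gamma(1+\ln(1/\eta))$.
3. Independently draw $a\sim\mathrm{Bernoulli}(p)$ and $(\xi,\sigma,d)$. Allocate
$$u_i=a\,\frac{2x}{p\kappa}\Big(q_i(1-d_i)+\frac{\gamma}{\max(d_i,\eta)}\Big).$$
Observe $\ell$ and compute $g$ from (2).
4. *Pace.* With $c=|u|/x$, set
$$x'=\frac{x}{1+(c-1)/N},\qquad N'=(N-c)\Big(1+\frac{c-1}N\Big).$$
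5. *Probability of fighting.* Let $p'$ be the point of $[K/(K+t),1]$ nearest to
$$\tilde p=p+\frac{4a(1/2-\ell)}{K+t}.$$
6. *Shares.* Set
$$W'=W+\frac{a\ell}{2p^2},\qquad \tilde q=q+\frac{a\,g}{p^2W'},\qquad q'=\frac{\tilde q_+}{|\tilde q_+|}.$$

*Known-weights version:* take $K=2000$, $q=b$, $\gamma=0$ and $\kappa=1$ throughout, and omit steps 2 and 6.

---

Step 4 makes $1/x$ a martingale, so Lemma 2 prevents the adversary from exploiting fluctuations in the learner's budget. Step 5 makes the learner fight less often, with larger forces, when it loses more than half of the weight at stake. Step 6 moves the shares toward the battlefields where losses occur.

The term $\gamma/\max(d_i,\eta)$ handles the variance of the estimator. By Lemma 3, an adversary can make this variance large only by winning at a small value of $d_i$. To do so it must pay an extra amount proportional to the variance it creates. Providing this protection on all dyadic scales costs the second logarithm.

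**Theorem 1.** *Let $\varepsilon=\sum_i(\beta-b_i)_+$. For all weights, all budgets and every adversary, Algorithm 1 respects its budget, uses $O(n)$ operations per round, and satisfies*

$$R(T)\le5\cdot10^6\,\frac{n^2\ln^2T}{\beta}+100\,\varepsilon T.$$

*The known-weights version satisfies $R(T)\le10^4\ln T$.*

The proof is in Appendix C. The second term vanishes when $\beta\le\min_ib_i$.

If no lower bound on the weights is available, the choice $\beta=1/\ln T$ gives $R(T)=O(n^2\ln^3T)$ for every fixed weight vector and all large $T$. The choice $\beta=\min\{1,\sqrt{n/T}\ln T\}$ gives $R(T)=O(n^{3/2}\sqrt T\ln T)$ uniformly over all weights.

**Corollary 1.** *The upper and lower values of the informed game are within $10^4\ln T$ of OPT. Suppose both players run Algorithm 1 on their own signals, with $\beta\le\min_ib_i$. Then neither can gain more than $10^7n^2\beta^{-1}\ln^2T$ by deviating, even with full information.*

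*Proof.* Apply Theorem 1 to each player and use $L(B,A)+L(A,B)=1$. ∎

**Corollary 2.** *If allocations must be integers, the bounds of Theorem 1 hold with an additional term $nT^2/B$.*

*Proof.* We may assume $B>nT$. Run the algorithm with budget $B-nT$ and round every allocation up when playing it. The proof of Theorem 1 uses only two properties of the loss on battlefield $i$. It is a nonincreasing function of the unrounded amount, with values in $[0,b_i]$, and it vanishes when that amount exceeds $v_i$. Both properties survive rounding. Finally, $L(B-nT,A)\ge(1-nT/B)L(B,A)$ by concavity. ∎

### 4.3 Lower Bounds

The first lower bound isolates the cost of not knowing the opponent's budget. It concerns a range in which OPT is exactly the value of the informed game.

**Theorem 2.** *Let $n\ge3$ and $b_i=1/n$. For $B\le A\le3B/2$, the informed game has value OPT. Let $T$ be sufficiently large, and consider any learner that does not know $A$, even one that knows the weights and sees all past allocations. There are $A\in[B,3B/2]$ and a fixed sequence of allocations with total at most $A$ for which*

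$$R(T)\ge\tfrac1{20}\ln T.$$

The second lower bound isolates the cost of not knowing the weights.

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. Let $n=2$, $A=B/2$, $T\ge T_0$ and $T^{-1/100}\le\beta\le1/4$. Consider any learner with one-bit feedback, even one that knows $A$ and $\beta$. There are weights $b_1,b_2\ge\beta$ and an adversary for which*

$$R(T)\ge\frac{c\,\ln^2T}{\beta\ln^2(1/\beta)}.$$

The proofs are in Appendices D and E. For two battlefields and one-bit feedback, Theorems 1 and 3 determine the minimax regret up to a factor $O(\ln^2(1/\beta))$. For fixed $\beta\le1/4$ it is $\Theta(\ln^2T)$. Taking $\beta=T^{-1/100}$ shows that, under this feedback, no polylogarithmic bound holds uniformly over all weights.

## 5 Conclusion

We have shown that a player can secure the value of a budget-constrained dynamic CBG up to a polylogarithmic loss, while knowing almost nothing about the game. The optimal dependence on the horizon is $\ln T$ with known weights. It is $\ln^2T$ with unknown weights and one-bit feedback.

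Several questions remain. With unknown weights and exact feedback, our bounds leave a gap between $\ln T$ and $\ln^2T$. We have not determined the optimal dependence on $n$. For integer troops, Corollary 2 is polylogarithmic only when $B$ is of order $nT^2$ or more, up to logarithms, and it says nothing when $B/T$ is bounded.

## Appendix A. Existing Results

These two results are used only in the lower bounds.

**Lemma 4** ([Rob06, Theorems 2 and 4]). *Let $n\ge3$ and $2/n\le x/y\le1$. There is a random vector $u\in\mathbb R_+^n$ with $|u|=x$ almost surely, each of whose coordinates is zero with probability $1-x/y$ and otherwise uniform on $[0,2y/n]$.*

**Lemma 5** (van Trees inequality [GL95]). *Let $w$ have a smooth density on a compact interval, vanishing at the endpoints and having finite Fisher information $I$. Let an observation take finitely many values, with probabilities smooth in $w$ and Fisher information $J(w)$. Then every estimator $\hat w$ satisfies $\mathbb E(\hat w-w)^2\ge1/(I+\mathbb EJ(w))$.*

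## Appendix B. Proof of Lemma 3

The density of $d_i$ is $2/3+1/3$ on $(1/2,1]$ and $1/3+2/3$ on $(0,1/2]$. Hence $d_i$ is uniform.

(a) For $j\ne i$, the sign $\sigma_i$ has mean zero given $\xi$ and $d_j$. Therefore

$$\mathbb E\hat\ell_i=\frac13\int_\eta^1H(\xi)\big(f_i(\xi)-f_i(\xi/2)\big)\,d\xi.$$

The integrand is nonnegative. Let $\bar f_k$ be the average of $f_i$ on $(2^{-k-1},2^{-k}]$. With the lower limit replaced by zero, the right side equals

$$\sum_{k\ge0}(1-2^{-k-1})(\bar f_k-\bar f_{k+1})=\sum_{k\ge0}2^{-k-1}\bar f_k-f_i(0+)=\lambda_i-f_i(0+).$$

This proves the inequalities. If $\eta\Gamma<1$, then $f_i$ vanishes on $(0,\eta]$, and equality follows.

(b) If $\xi<d^*$, then $\ell=0$ almost surely, so the case $\Gamma=0$ is trivial. We have $H(\xi)\le6/\xi$. For independent signs,

$$\mathbb E\Big\|\sigma-\Big(\sum_j\sigma_j\Big)q\Big\|^2=n-2+n\|q\|^2\le2n.$$

Using $\ell\le1$, we obtain

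$$\mathbb E\|g\|^2\le\frac23\cdot2n\int_{1/\Gamma}^1\frac{36}{\xi^2}\,d\xi\le48n\Gamma.\qquad∎$$

## Appendix C. Proof of Theorem 1

The running time is immediate. We prove that $R(T)\le5K\ln T+100\varepsilon T$. If $K>T$ the algorithm stops at once and this bound is trivial, so assume $K\le T$.

Let $\nu\le T+1$ be the first round that the algorithm does not play. We usually omit the index $t$. Let $\tau=K+t-1$, and let $\mathbb E_t$ denote expectation given the past and $v_t$.

**Lemma 6.** *We have $K/\tau\le p\le1$ for all $t\le\nu$. For $t<\nu$,*

$$\eta\le\frac{10}K,\qquad W'\le T^3,\qquad \kappa-1\le\frac{K\eta}{1000}\le\frac1{100},\qquad \mathbb E_tc=1,\qquad c\le\frac K{1000p}\le\frac N{1000}.$$

*The algorithm respects its budget, and $\mathbb E\sum_{t<\nu}|v_t|/x_t\le AT/B$.*

*Proof.* The bounds on $p$ hold by construction. Since $4(\ell-1/2)\le2\ell$ and $p\tau\ge K$, we have $p'\ge p(1-2a\ell/K)$. Hence

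$$(p')^{-2}-p^{-2}\le\frac{5a\ell}{Kp^2}=\frac{10}K(W'-W).$$

Initially $p^{-2}=10W/K$, so $\eta\le10/K$ by induction.

Since $1/p\le\tau/K\le T$, we have $W'\le K/10+T^3/2\le T^3$. Thus $\ln(1/\eta)\le3\ln T$, and

$$\kappa-1\le816\,n^2\beta^{-1}\eta\ln T\le K\eta/1000.$$

The identity $\int_0^1ds/\max(s,\eta)=1+\ln(1/\eta)$ gives $\mathbb E_tc=1$. Moreover,

$$c\le\frac2p\Big(1+\frac{102n^2}\beta\Big)\le\frac K{1000p}\le\frac N{1000},$$

where the last step uses the stopping rule. As $N'x'=Nx-|u|$, the remaining budget is $Nx$ and stays positive. Finally, step 4 makes $1/x$, stopped at $\nu$, a martingale. Lemma 2 gives the last claim. ∎

We may now assume $\varepsilon\le1/100$, since otherwise $100\varepsilon T\ge T$. Define

$$p_*=\min(1,B/A),\qquad \theta=p_*/p,\qquad D=D(p)=\frac{(p-p_*)^2}p=p(\theta-1)^2.$$

Let $f_i(s)$ be the weight lost on battlefield $i$ in round $t$ when $a=1$ and $d_i=s$. This function is nondecreasing. Define $\lambda_i$ and $\Gamma$ as in Lemma 3, and put $\lambda=\sum_i\lambda_i\le1$. Then

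$$\mathbb E_t[a\ell]=p\lambda,\qquad \mathbb E_tr_t\ge p(1-\lambda).\tag{3}$$

**A potential for the shares.** Let $\bar b_i=\max(b_i,\beta)/(1+\varepsilon)$. This is a probability vector with $\bar b_i\ge\beta/2$ and $b_i\le(1+\varepsilon)\bar b_i$. Let $\phi$ be the convex function on $\mathbb R$ with $\phi(1)=0$ and derivative $\dot\phi(s)=\min(s-1,2)$. Put

$$\Psi(q)=\sum_i\bar b_i\,\phi(q_i/\bar b_i),\qquad M(q)=\sum_iq_i\,\dot\phi(q_i/\bar b_i).$$

For every probability vector $q$,

$$0\le\Psi(q)\le2M(q)\le4.\tag{4}$$

To see this, write $s_i=q_i/\bar b_i$. Since $\sum_i\bar b_i(s_i-1)=0$,

$$M=\sum_i\bar b_i\big[s_i\dot\phi(s_i)-(s_i-1)\big].$$

For $s\le3$ the bracket equals $(s-1)^2=2\phi(s)$. For $s\ge3$ it equals $s+1$, while $\phi(s)=2s-4$. This gives $\Psi\le2M$, and $\dot\phi\le2$ gives $M\le2$.

**Lemma 7.** *For $t<\nu$,*

$$\frac{p_*^2|v|}{2x}\ge p_*^2\,\mathbb E_t\big[W'\Psi(q')-W\Psi(q)\big]+p\theta^2\lambda-3p\theta^2\lambda(\kappa-1+\varepsilon).$$

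*Proof.* Put $\rho_i=1+\dot\phi(q_i/\bar b_i)=\min(q_i/\bar b_i,3)$ and $P=\sum_i\lambda_i\rho_i\le3\lambda$.

We first bound the adversary's spending from below. Suppose $f_i$ is not identically zero, and let $d_i^*=\inf\{s:f_i(s)>0\}$. Then $\lambda_i\le b_i(1-d_i^*)$. By continuity, $v_i$ is at least the learner's allocation at $d_i^*$. Hence

$$v_i\ge\frac{2x}{p\kappa}\Big(\frac{q_i\lambda_i}{b_i}+\frac\gamma{\max(d_i^*,\eta)}\Big).$$

Summing over such $i$ and using $1\le\kappa\le2$ gives

$$\frac{p_*^2|v|}{2x}\ge\frac{p\theta^2}\kappa\Big(\frac P{1+\varepsilon}+\gamma\Gamma\Big)\ge p\theta^2\Big(P+\frac{\gamma\Gamma}2-3\lambda(\kappa-1+\varepsilon)\Big).\tag{5}$$

We next bound the change in the potential. The coordinates of $\tilde q$ sum to one, so $Z=|\tilde q_+|\ge1$. By convexity and $\dot\phi(0)=-1$,

$$\Psi(\tilde q)-\Psi(q')\ge\sum_i\dot\phi(q_i'/\bar b_i)(\tilde q_i-q_i')=(Z-1)M(q')+\sum_i(-\tilde q_i)_+\ge0.$$

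Since $\dot\phi$ is $1$-Lipschitz, $\bar b_i\ge\beta/2$ and $W'\ge W$, expanding $\Psi(\tilde q)$ around $q$ yields

$$W'\Psi(q')-W\Psi(q)\le\frac a{p^2}\Big(\frac\ell2\Psi(q)+\sum_ig_i(\rho_i-1)+\frac\eta\beta\|g\|^2\Big).$$

Condition also on $a=1$, and write $\hat\lambda_i$ for the mean of $\hat\ell_i$. The middle sum has mean

$$\sum_i\hat\lambda_i\rho_i-(1+M)\sum_i\hat\lambda_i\le P-(1+M)\lambda+3\eta\Gamma.$$

Indeed, by Lemma 3(a), either $\hat\lambda_i=\lambda_i$ for all $i$, or $\eta\Gamma=1$. In the second case we use $0\le\hat\lambda_i\le\lambda_i$ and $(1+M)\lambda\le3$.

Lemma 3(b) and (4) now give

$$\mathbb E_t\big[W'\Psi(q')-W\Psi(q)\big]\le\frac1p\Big(P-\lambda+\frac{51n\eta}\beta\Gamma\Big)=\frac1p\Big(P-\lambda+\frac{\gamma\Gamma}2\Big).$$

Multiply by $p_*^2$, note that $p_*^2/p=p\theta^2$, and combine with (5). ∎

**Lemma 8.** *For $t<\nu$,*

$$p(1-\lambda)-p_*+p\theta^2\lambda\ge\frac14\,\mathbb E_t\big[(\tau+1)D(p')-\tau D(p)\big]+\frac D4-\frac{K+2\theta^2}\tau.$$

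*Proof.* Direct expansion shows that the left side equals

$$D/2+(1-\theta^2)\,p\,(1/2-\lambda).$$

Let $\Delta=\tilde p-p$. Then $|\Delta|\le2a/(\tau+1)\le p/2$, and

$$D(\tilde p)=D(p)+(1-\theta^2)\Delta+\frac{\theta^2\Delta^2}{p+\Delta}.$$

By (3),

$$\frac14\,\mathbb E_t\big[(\tau+1)D(\tilde p)-\tau D(p)\big]\le\frac D4+(1-\theta^2)\,p\,(1/2-\lambda)+\frac{2\theta^2}\tau.$$

It remains to account for the projection. Lowering $\tilde p$ to $1$ cannot increase $D$, because $p_*\le1$. Raising it to $K/(\tau+1)$ requires $a=1$ and $p\le(K+2)/\tau$, and moves it by at most $2/(\tau+1)$. The derivative of $D$ is at most one. Thus the projection adds at most $(K+2)/(2\tau)\le K/\tau$ in expectation. ∎

Define the total potential $\Phi=\tau D/4+p_*^2W\Psi(q)$. By (4), $\Phi_1\le K$. The next lemma bounds the cost of stopping early.

**Lemma 9.**

$$p_*\,\mathbb E[T-\nu+1]\le2K+0.004K\ln T+\mathbb E\Phi_\nu+\frac1{10}\,\mathbb E\sum_{t<\nu}D_t.$$

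*Proof.* Step 4 gives $N'=N-1-c(c-1)/N$. Hence

$$1/2\le N-N'\le1+c^2/N.$$

The lower bound implies $\sum_{t<\nu}1/N_t\le2\ln T$. The upper bound implies $T-\nu+1\le N_\nu+\sum_{t<\nu}c_t^2/N_t$. If $\nu\le T$, then $N_\nu<K/p_\nu$. If $\nu=T+1$, no round is lost. In both cases,

$$p_*(T-\nu+1)\le K\theta_\nu+\sum_{t<\nu}p_*c_t^2/N_t.$$

We use $\theta\le2+(\theta-1)^2/4=2+D/(4p)$. Since $K/p\le\tau$, it gives $K\theta_\nu\le2K+\Phi_\nu$. Together with Lemma 6 and $pN\ge K$, it also gives

$$\mathbb E_t\frac{p_*c^2}N\le\frac{K\theta}{1000N}\le\frac K{500N}+\frac D{10}.$$

Summing proves the lemma. ∎

We can now finish the proof. Combine (3) with Lemmas 7 and 8. Bound the error terms using $p\theta^2\le2p+2D$ and $p\tau\ge K$:

$$\frac{2\theta^2}\tau\le\frac4\tau+\frac{4D}K,\qquad 3p\theta^2\lambda(\kappa-1+\varepsilon)\le6p\lambda(\kappa-1)+6\varepsilon+0.12D.$$

We obtain

$$\mathbb E_tr_t-p_*+\frac{p_*^2|v|}{2x}\ge\mathbb E_t[\Phi'-\Phi]+\frac D{10}-\frac{2K}\tau-6p\lambda(\kappa-1)-6\varepsilon.\tag{6}$$

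We have $\sum_t1/\tau\le\ln T$. Also,

$$a\ell\eta=2(W'-W)/W\le4\ln(W'/W).$$

Lemma 6 and (3) therefore give

$$\mathbb E\sum_{t<\nu}6p\lambda(\kappa-1)\le\frac{6K}{1000}\cdot12\ln T.$$

Sum (6) over $t<\nu$. Apply Lemma 6 to the adversary's spending and Lemma 9 to the unplayed rounds. The terms containing $\Phi_\nu$ and $D_t$ cancel, leaving

$$\mathbb E\sum_tr_t\ge T\Big(p_*-\frac{p_*^2A}{2B}\Big)-3K-2.076K\ln T-6\varepsilon T\ge\mathrm{OPT}-5K\ln T-6\varepsilon T.$$

For the known-weights version, set $\Psi=0$ and $\varepsilon=0$. We have $\mathbb E_tc=1$ and $c\le2/p=K/(1000p)$. The spending argument in Lemma 7 gives $p_*^2|v|/(2x)\ge p\theta^2\lambda$ directly. The rest of the proof is unchanged, with $K=2000$. ∎

## Appendix D. Proof of Theorem 2

By scaling, let $B=T$.

**The informed game.** Put $y=A/T\in[1,3/2]$. A learner that repeats the strategy of Lemma 4 with $x=1$ earns at least $1/y-|v_t|/(2y^2)$ in round $t$, in expectation. An adversary that repeats it with $x=y$ holds the learner to $|u_t|/(2y)$. Summing over rounds shows that the value is $T/(2y)=\mathrm{OPT}$.

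**A random adversary.** We construct a random sequence of allocations and a random budget before play begins. Let $c_t$ be independent and uniform on $[0,2]$. Fix a large absolute constant $m_0$, and define numbers $m_t$ by

$$\frac1{m_t}=\mathbb E\frac1{m_{t-1}+c_t}.$$

Taylor expansion gives

$$m_t=m_{t-1}+1-\frac1{3(m_{t-1}+1)}+O(m_{t-1}^{-3}).$$

Thus $m_0+t/2\le m_t\le m_0+t$. The sequence $e_t=t-m_t$ increases from $-m_0$ and satisfies $e_t=\frac13\ln t+O(1)$.

Start with $z_1=5/4$. As long as $z_t\in(9/8,11/8)$, set

$$v_{t,i}=z_tc_t/n,\qquad z_{t+1}=z_t(m_{t-1}+c_t)/m_t.$$

Let $\nu\le T$ be the number of these rounds, and put $z=z_{\nu+1}$. In each later round, keep $z_t=z$ and use Lemma 4 with $x=y=z$.

The process $1/z_t$ is a martingale with increments $O(1/m_t)$, so its variance is $O(1/m_0)$. For $m_0$ large enough, $z\in[1.1,1.4]$ always, and $\Pr(\nu=T)\ge1/2$ by Chebyshev's inequality.

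Since $z_tc_t=m_tz_{t+1}-m_{t-1}z_t$ for $t\le\nu$, total spending is at most

$$A:=z(T-e_\nu).$$

For large $T$, this lies in $[T,3T/2]$.

**The regret.** Given the past, each $v_{t,i}$ is uniform on $[0,2z_t/n]$. Lemma 2 therefore bounds the learner's expected reward by

$$\mathbb E\sum_t\frac{|u_t|}{2z_t}\le\frac T{2z_1}.$$

On the other hand,

$$\mathbb E\,\mathrm{OPT}=\mathbb E\frac{T^2}{2z(T-e_\nu)}\ge\mathbb E\frac{T+e_\nu}{2z}\ge\frac T{2z_1}+\frac{e_T}{5.6}-m_0.$$

The average regret exceeds $\frac1{20}\ln T$ for large $T$. Some realization of the sequence and its budget attains this bound. ∎

## Appendix E. Proof of Theorem 3

By scaling, let $B=T$ and $A=T/2$, so that $\mathrm{OPT}=3T/4$. Throughout, $T$ exceeds a large absolute constant. Set

$$\alpha=T^{-1/100},\qquad k=\ln(1/\alpha),\qquad \Lambda=\frac k{\ln^2(1/\beta)},\qquad T_1=\lfloor\sqrt T\rfloor,$$

$$\tau_t=t+T^{1/4},\qquad \zeta_t=\frac{10^{-6}}{\beta\ln^2(1/\beta)\,\tau_t}.$$

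Note that $\beta\ge\alpha$ and $\zeta_t\le\alpha^{24}$.

Let $b_1=2\beta+w$ and $b_2=1-b_1$, where $w$ has density $\alpha^{-3}\cos^2(\pi w/(2\alpha^3))$ on $[-\alpha^3,\alpha^3]$. Then $\beta\le b_1\le3\beta$ and $b_2\ge1/4$. The prior has Fisher information $I_1=\pi^2\alpha^{-6}$. We bound the regret averaged over $w$.

### E.1 The adversary

In round $t\le T_1$, let $\hat b_i$ be the posterior mean of $b_i$ given the learner's past allocations and bits. Put $\Delta_i=b_i-\hat b_i$, so that $\Delta_2=-\Delta_1$ and $|\Delta_i|\le2\alpha^3$. For $\delta\le1$, define

$$h(\delta)=1+\frac{\ln\max(\delta,\alpha)}k,\qquad F_i(\delta)=\Big(\frac{\hat b_i\delta}2+\frac{\zeta_t}{\max(\delta,\alpha^2)}\Big)_++\Delta_ih(\delta).$$

The adversary draws $v_1,v_2$ independently, with

$$b_i\Pr(v_i>u)=F_i\big(1-u/(2\hat b_i)\big)\qquad\text{for }u\ge0.$$

This defines a distribution whose only atom is at zero. Indeed, $F_i$ is continuous, vanishes for $\delta\le-\alpha$, and is nondecreasing for $\delta\le0$. For $\delta>0$ its slope is at least $\beta/2-\alpha^{20}-2\alpha^2/k>0$. Also, $F_i(1)=(1/2+o(1))b_i$. In particular, $|v_t|<3$, so these rounds are affordable.

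After round $T_1$, the adversary runs the known-weights version of Algorithm 1 with its remaining budget.

The posterior is determined by Bayes' formula from the allocations and bits, whichever algorithm produced them. We may therefore condition on the learner's random draws and treat it as deterministic. In the first $T_1$ rounds, we also replace $u_{t,i}$ by $\min(u_{t,i},3)$ in the analysis. This changes no outcome and can only overstate the learner's remaining budget.

### E.2 Reduction to the first $T_1$ rounds

Put

$$T'=T-T_1,\qquad U=\sum_{t\le T_1}(|u_t|-1),\qquad V=\sum_{t\le T_1}(|v_t|-1/2).$$

Both $U$ and $V$ are $O(\sqrt T)$. The learner has at most $T'-U$ troops left, and the adversary has $T'/2-V$. Apply Theorem 1 and take $p=1/2$ in (1). The adversary's expected reward after round $T_1$ is at least

$$T'\Big(\frac12-\frac{T'-U}{8(T'/2-V)}\Big)-O(\ln T)=\frac{T'}4+\frac U4-\frac V2-O(\ln T).$$

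Define

$$X_t=\mathbb E[\ell_t\mid\ell_1,\dots,\ell_{t-1}]-(2-|u_t|)/4.$$

The regret equals the adversary's expected total reward minus $T/4$. Hence

$$\mathbb E_wR(T)\ge\sum_{t\le T_1}\mathbb E\Big[X_t+\frac14-\frac{|v_t|}2\Big]-O(\ln T).\tag{7}$$

We show that uncertainty about $w$ lowers the adversary's spending, while information about $w$ raises $X_t$.

### E.3 The adversary's savings

Let $\bar h=\int_0^1h\ge3/4$ and $S=1/b_1+1/b_2\ge1/(3\beta)$. The first term of $F_i$ has integral at most

$$\frac{\hat b_i}4+\zeta_t(1+2k)+\frac{\zeta_t^2}{\alpha^4\hat b_i}\le\frac{\hat b_i}4+3k\zeta_t.$$

Given $w$ and the past, the mean of $v_i$ is $(2\hat b_i/b_i)\int F_i$, and $\hat b_i/b_i\le2$. We also have

$$\sum_i\frac{\hat b_i^2}{b_i}=1+\Delta_1^2S,\qquad \sum_i\frac{\Delta_i\hat b_i}{b_i}=-\Delta_1^2S.$$

The conditional mean of $|v_t|$ is therefore at most $\frac12+(\frac12-2\bar h)\Delta_1^2S+24k\zeta_t$. Consequently,

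$$\mathbb E\Big[\frac14-\frac{|v_t|}2\Big]\ge\frac{\mathbb E\Delta_1^2}{6\beta}-\frac{12\cdot10^{-6}\Lambda}{\beta\tau_t}.\tag{8}$$

### E.4 The cost of information

Fix the past bits. Put $\delta_i=1-u_{t,i}/(2\hat b_i)$ and $\bar\delta_i=\max(\delta_i,\alpha^2)$. Let $\underline\delta=\min_i\bar\delta_i$. The probability that $\ell_t=1$ is

$$\mu(w)=\sum_iF_i(\delta_i)+\sum_{i:\,u_{t,i}=0}\frac{b_i-F_i(1)}2.$$

It is affine in $w$ and at most $4/5$. The Fisher information of the bit thus satisfies

$$J_t=\frac{\dot\mu^2}{\mu(1-\mu)}\le\frac{5\dot\mu^2}\mu,$$

where $\dot\mu=d\mu/dw$, and $J_t=0$ if $\dot\mu=0$.

Averaging $\mu$ over the posterior removes the terms containing $\Delta_i$. Since $\sum_i\hat b_i\delta_i/2=(2-|u_t|)/4$, we get

$$X_t\ge\frac{\zeta_t}{\underline\delta}+\frac\beta5\,\mathbf 1\{\min_iu_{t,i}=0\}.\tag{9}$$

We claim that, for every $w$,

$$X_t\ge\frac{\zeta_tk^2}{2000\ln^2(1/\beta)}\,J_t=\frac{10^{-6}\Lambda^2}{2000\,\beta\tau_t}\,J_t.\tag{10}$$

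Suppose first that some allocation is zero. Then $\mu\ge\beta/2$ and $|\dot\mu|\le1$, so $J_t\le10/\beta$. The right side of (10) is at most $\alpha^{23}k^2\le\beta/5$, and (9) proves the claim.

Otherwise, $\dot\mu=h(\delta_1)-h(\delta_2)$. This is zero if both $\delta_i\le\alpha$, so assume $\max_i\delta_i>\alpha$. Let $y=\max_i\bar\delta_i/\underline\delta$. Then $|\dot\mu|\le(\ln y)/k$.

We have $F_i(\delta)\ge\hat b_i\delta_+/4$, because $h$ vanishes for $\delta\le\alpha$ and $|\Delta_i|\le\beta\alpha/4$. Also, $\beta(\delta_1)_++(\delta_2)_+\ge\alpha^2$. Hence

$$\mu\ge\frac{\beta(\delta_1)_++(\delta_2)_+}{16}\ge\frac{\beta\bar\delta_1+\bar\delta_2}{48}\ge\frac{\underline\delta\,(1+\beta y)}{96}.$$

Moreover,

$$\ln^2y\le2\ln^2(1/\beta)+2\ln^2(1+\beta y)\le4\ln^2(1/\beta)\,(1+\beta y).$$

Together these give $J_t\le2000\ln^2(1/\beta)/(k^2\underline\delta)$. Now (9) proves (10).

### E.5 Completing the proof

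Let $I_t=I_1+\sum_{s<t}\mathbb EJ_s$. The scores of successive bits are martingale differences, so their Fisher informations add. Lemma 5 gives $\mathbb E\Delta_1^2\ge1/I_t$ in round $t$.

Since $1/\tau_s\ge\sum_{t>s}1/\tau_t^2$,

$$\sum_{t\le T_1}\frac{\mathbb EJ_t}{\tau_t}\ge\sum_{t\le T_1}\frac{I_t-I_1}{\tau_t^2}.$$

Substitute (8) and (10) into (7). The terms containing $I_1$ in this last display contribute $O(k^2\alpha^{18})=o(1)$. We obtain

$$\mathbb E_wR(T)\ge\frac1\beta\sum_{t\le T_1}\Big(\frac{10^{-6}\Lambda^2I_t}{2000\,\tau_t^2}+\frac1{6I_t}-\frac{12\cdot10^{-6}\Lambda}{\tau_t}\Big)-O(\ln T).$$

By the arithmetic–geometric mean inequality, the first two terms in each summand total at least $18\cdot10^{-6}\Lambda/\tau_t$. Furthermore, $\sum_{t\le T_1}1/\tau_t\ge\frac15\ln T$. Therefore

$$\mathbb E_wR(T)\ge\frac{10^{-6}\Lambda\ln T}\beta-O(\ln T)=\frac{10^{-8}\ln^2T}{\beta\ln^2(1/\beta)}-O(\ln T).$$

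Since $\beta\ln^2(1/\beta)\le1$, the first term dominates for large $T$. Some value of $w$ attains the claimed bound. ∎
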